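\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mr}{\mathbf{r}}
\newcommand{\mtv}{\mathtt{v}}
\newcommand{\evar}{\text{EV@R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Entropic Risk Bounds\\ for Generalized Momentum Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For generalized momentum methods (GMM) run with noisy gradients on a strongly convex smooth objective, Can and G\"urb\"uzbalaban bounded the mean, the entropic risk and the entropic value at risk (EV@R) of the suboptimality at every iterate. We give a short, self-contained proof of these bounds for their whole family of parameters and with their constants. After one step, the Lyapunov function is at most a quadratic polynomial in the noise. Since the Lyapunov function is non-negative, so is this polynomial, and its linear coefficient is bounded at no cost. The entropic risk then obeys a scalar affine recursion, just as the mean does. The proof needs no matrix inequality, no estimate of gradient or momentum norms and no two-step recursion. It also removes a factor of two from the bias term and enlarges the range of the risk parameter, in some cases by a factor proportional to the condition number.
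\end{abstract}

\section{Introduction}

Momentum speeds up first-order methods, but it also carries old gradient errors into later iterates. When these errors are random and persistent, the suboptimality keeps fluctuating, and its mean says little about how bad a single run can be. Risk measures built from exponential moments supply this information, and with it tail bounds.

We consider the minimization of a strongly convex smooth function $f:\R^d\to\R$ by the generalized momentum method (GMM)
\begin{subequations}\label{eq:gmm}
\begin{align}
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha\big(\nabla f(y_k)+w_{k+1}\big),\\
y_k&=x_k+\gamma(x_k-x_{k-1}),
\end{align}
\end{subequations}
where $x_0,x_{-1}\in\R^d$ are deterministic and $w_{k+1}$ is the gradient noise. Accelerated gradient descent (AGD) is the case $\gamma=\beta$, and the heavy-ball method (HB) is the case $\gamma=0$. The main theorem of Can and G\"urb\"uzbalaban \cite[Theorem 3]{CG} is an explicit bound on the entropic value at risk (EV@R) of $f(x_k)-f(x_*)$, for a family of parameters that includes instances of both methods. It rests on their bounds for the mean \cite[Theorem 2]{CG} and for the entropic risk \cite[Proposition 3]{CG}. Our purpose is to prove all three results by a simpler argument. The separate results of \cite{CG} on quadratics, gradient descent and norm-sub-Gaussian noise are not treated here.

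The proof in \cite{CG} first solves a $3\times3$ matrix inequality of Hu and Lessard \cite{HL}. This leads to a Lyapunov function $\V$ of the state $z_k=(x_k,x_{k-1})$ that satisfies
\begin{equation}\label{eq:intro}
\V(z_{k+1})\le\rho^2\V(z_k)+\ip{m_k}{w_{k+1}}+c\|w_{k+1}\|^2,
\end{equation}
where the vector $m_k$ depends on $z_k$. The middle term has mean zero, but it matters for exponential moments. To control it, $m_k$ is split into pieces, which are estimated by smoothness, strong convexity and a second use of the matrix inequality \cite[Lemma B.5]{CG}. The estimate involves both $\V(z_k)$ and $\V(z_{k-1})$. A weighted sum of two consecutive values of $\V$ must therefore be tracked, with a risk parameter that changes at every step \cite[Lemma B.6]{CG}.

Our main observation is that \eqref{eq:intro} already contains a bound on $m_k$. It holds for \emph{every} value of $w_{k+1}$, and its left-hand side is non-negative. The value $-m_k/(2c)$ gives
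\[
\|m_k\|^2\le4c\rho^2\V(z_k).
\]
A Gaussian integral and Jensen's inequality then show that the entropic risk $R_k$ of $\V(z_k)$, at a fixed risk parameter $0<\theta<(1-\rho^2)/c$, satisfies
\begin{equation}\label{eq:intro2}
R_{k+1}\le\frac{\rho^2R_k+cd\sigma^2}{1-\theta c},
\end{equation}
where $\sigma^2$ is the noise variance per coordinate. This replaces both lemmas. We also obtain \eqref{eq:intro} directly, by expanding squares in a way that covers all parameters at once (Lemma \ref{lem:step}). The EV@R bound then follows by substituting one value of $\theta$ (Theorem \ref{thm:evar}).

\subsection{Other Related Work}

The parameter family and the Lyapunov function are those of \cite{CG}, which builds on the analyses of AGD in \cite{HL,AFGO}. We combine the same three inequalities for $f$ as these papers do, a combination that goes back to Nesterov \cite{Nes}. Our derivation of \eqref{eq:intro} is thus a shorter verification of their certificate.

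The probabilistic tools are also known. Harvey \emph{et al.} \cite[Section 4]{HLPR} bound moment generating functions recursively for non-negative processes whose noise term scales with the square root of the process; see \cite{CM} for related Lyapunov arguments in stochastic approximation. Altschuler and Talwar \cite{AT} close such a recursion for the Langevin algorithm by applying Jensen's inequality to a concave power, as we do. For gradient descent, where a bound on $m_k$ is immediate from contractivity, a one-step recursion appears in \cite[Proposition 4]{CG}. Our bound on $m_k$ is the discriminant argument that is familiar from the self-bounding property of non-negative smooth functions \cite{SST}. What we add is its use in the noise variable, which makes GMM as easy to handle as gradient descent.

Later risk analyses address other questions. Laguel \emph{et al.} \cite{LAG} treat a primal-dual method for saddle point problems, and G\"urb\"uzbalaban \emph{et al.} \cite{GSA} treat the cumulative suboptimality of GMM under biased noise. The only earlier proof we know of the three results above is the one in \cite{CG}.

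\subsubsection*{Notations and Preliminaries}
Throughout, $f$ is $\mu$-strongly convex and $L$-smooth with $0<\mu<L$, that is,
\begin{equation}\label{eq:class}
\frac\mu2\|u-y\|^2\le f(u)-f(y)-\ip{\nabla f(y)}{u-y}\le\frac L2\|u-y\|^2\qquad\text{for all }u,y\in\R^d.
\end{equation}
We write $\kappa=L/\mu$, denote the minimizer by $x_*$, and put $S_k=f(x_k)-f(x_*)$. Results of \cite{CG} are numbered as in its arXiv version of April 2022.

\subsubsection*{Organization}
Section \ref{sec:prelim} describes the parameters and the risk measures. Section \ref{sec:main} states the results, and Appendix \ref{app} proves them without relying on any result of \cite{CG} or \cite{HL}.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Noisy GMM and its parameters}\label{sec:params}

\begin{assump}\label{as:noise}
For some $\sigma>0$ and all $k\ge0$, the noise $w_{k+1}$ has law $\mathcal N(0,\sigma^2I_d)$ and is independent of the $\sigma$-algebra $\F_k$ generated by $x_0,\dots,x_k$.
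\end{assump}

The family of \cite{CG} is indexed by pairs $(\vartheta,\psi)\in\cS_0\cup\cS_c$, where $\cS_0=\{(1,1)\}$, $\cS_c=(\cS_-\cup\cS_+)\cap\cS_1$, and
\begin{align*}
\cS_-&=\Big\{0\le\psi<1,\ \max\big\{2-\tfrac1\psi,\tfrac1{1+\kappa(1-\psi)}\big\}\le\vartheta<1\Big\},\qquad
\cS_+=\Big\{\psi>1,\ 1<\vartheta\le2-\tfrac1\psi\Big\},\\
\cS_1&=\Big\{\psi\ne1,\ \Big[1-\sqrt{\tfrac{(1-\vartheta)\vartheta}{\kappa(1-\psi)}}\Big]\Big[1-\tfrac{(1-\vartheta)(\mu\psi^2-L(1-\psi)^2)}{L(1-\psi)\vartheta}\Big]\le\Big[1-\tfrac{(1-\vartheta)\psi}{\kappa(1-\psi)}\Big]^2\Big\},
\end{align*}
with $2-\frac10=-\infty$. The stepsize is $\alpha=\frac{1-\vartheta}{L(1-\psi)}>0$ on $\cS_c$, and any $\alpha\in(0,1/L]$ on $\cS_0$. We abbreviate
\[
q=\sqrt{\alpha\mu/\vartheta},\qquad s=\vartheta q=\sqrt{\vartheta\alpha\mu},\qquad\rho^2=1-s,\qquad h=1-\alpha\mu\psi,\qquad c=\frac{\alpha(\vartheta+\alpha L)}2.
\]
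The momentum parameters are $\beta=\rho^2(1-q)/h$ and $\gamma=\psi\beta$. We fix such parameters for the rest of the paper. They satisfy
\begin{subequations}
\begin{gather}
\vartheta+\alpha L(1-\psi)=1,\label{eq:p1}\\
\vartheta+\alpha L\le2,\label{eq:p2}\\
\rho^2D\le\vartheta h^2,\qquad\text{where }D:=\vartheta+\alpha L(1-\psi)^2-\alpha\mu\psi^2.\label{eq:p3}
\end{gather}
\end{subequations}
Indeed, on $\cS_c$, \eqref{eq:p1} is the definition of $\alpha$, and \eqref{eq:p3} is the inequality defining $\cS_1$ multiplied by $\vartheta$. Moreover, $2-\vartheta-\alpha L=\frac{1-\psi(2-\vartheta)}{1-\psi}$ is non-negative on both $\cS_-$ and $\cS_+$. On $\cS_0$ the first two relations are clear, and the third holds because $D=h=1-s^2\ge\rho^2>0$. In all cases, \eqref{eq:p1} and \eqref{eq:p2} give $s^2<\vartheta\alpha L\le1$ and $\alpha L\psi\le1$. Hence $0<\rho^2<1$ and $h>0$.

The Lyapunov function, denoted $\V_P$ in \cite{CG}, is
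\begin{equation}\label{eq:V}
\V(z_k)=f(x_k)-f(x_*)+\frac\vartheta{2\alpha}\big\|x_k-x_*-(1-q)(x_{k-1}-x_*)\big\|^2\ \ge\ S_k\ \ge\ 0.
\end{equation}

\subsection{Entropic risk and entropic value at risk (EV@R)}

For a risk parameter $\theta>0$ and a level $\zeta\in(0,1)$, the entropic risk and the EV@R \cite{AJ} of $S_k$ are, in the normalization of \cite{CG},
\begin{equation}\label{eq:risk}
\mr_{k,\sigma^2}(\theta)=\frac{2\sigma^2}\theta\log\E\big[e^{\theta S_k/(2\sigma^2)}\big],\qquad
\evar_{1-\zeta}[S_k]=\inf_{\theta>0}\Big\{\mr_{k,\sigma^2}(\theta)+\frac{2\sigma^2}\theta\log(1/\zeta)\Big\}.
\end{equation}
By Chernoff's inequality, $S_k$ exceeds its EV@R with probability at most $\zeta$.

\section{Main results for strongly convex smooth objectives}\label{sec:main}

All the bounds come from the following deterministic statement about one step. Its second inequality is a consequence of the first.

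\begin{lemma}\label{lem:step}
There is a vector $m_k$, depending continuously on $z_k$ alone, such that for every value of $w_{k+1}\in\R^d$,
\begin{equation}\label{eq:step}
\V(z_{k+1})\le\rho^2\V(z_k)+\ip{m_k}{w_{k+1}}+c\|w_{k+1}\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:m}
\|m_k\|^2\le4c\rho^2\V(z_k).
\end{equation}
\end{lemma}

Taking expectations gives \cite[Theorem 2]{CG}.

\begin{theorem}\label{thm:mean}
Under Assumption \ref{as:noise}, for every $k\ge0$,
\[
\E[S_k]\le\rho^{2k}\V(z_0)+\frac{\sqrt\alpha\,(\vartheta+\alpha L)}{2\sqrt{\vartheta\mu}}\,d\sigma^2.
\]
\end{theorem}

We next take exponential moments. Call a risk parameter $\theta>0$ and a rate $\tau\in(0,1)$ an \emph{admissible pair} if
\begin{equation}\label{eq:adm}
\rho^2\le\tau(1-\theta c).
\end{equation}
This forces $\theta c<1$, and a pair remains admissible when $\theta$ is decreased.

\begin{proposition}\label{prop:risk}
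Under Assumption \ref{as:noise}, for every admissible pair $(\theta,\tau)$ and every $k\ge0$,
\begin{equation}\label{eq:riskbound}
\mr_{k,\sigma^2}(\theta)<\frac{cd\sigma^2}{(1-\tau)(1-\theta c)}+\tau^k\V(z_0).
\end{equation}
\end{proposition}

Inserting this bound in \eqref{eq:risk} yields the main theorem.

\begin{theorem}\label{thm:evar}
Let Assumption \ref{as:noise} hold, let $(\theta,\tau)$ be admissible and let $\zeta\in(0,1)$. Define
\[
\bar E_{1-\zeta}=\begin{cases}
\displaystyle c\sigma^2\Big(\sqrt{\frac d{1-\tau}}+\sqrt{2\log(1/\zeta)}\Big)^2,&\displaystyle\text{if }\ \log(1/\zeta)\le\frac d{2(1-\tau)}\Big(\frac{\theta c}{1-\theta c}\Big)^2,\\[3mm]
\displaystyle\frac{cd\sigma^2}{(1-\tau)(1-\theta c)}+\frac{2\sigma^2}\theta\log(1/\zeta),&\text{otherwise.}
\end{cases}
\]
Then, for every $k\ge0$,
\[
\evar_{1-\zeta}[S_k]\le\bar E_{1-\zeta}+\tau^k\V(z_0).
\]
In particular, $\limsup_{k\to\infty}\evar_{1-\zeta}[S_k]\le\bar E_{1-\zeta}$.
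\end{theorem}

The bounds of \cite{CG} have exactly this form, with $2\V(z_0)$ in place of $\V(z_0)$, for particular pairs $(\theta,\tau)$. In our notation, these pairs are defined through
\begin{gather*}
\mtv=\frac{2L^2}\mu\Big(2(\beta-\gamma)^2+(1-\alpha L)^2(1+2\gamma+2\gamma^2)\Big)+\frac{\vartheta\rho^2}{2\alpha},\qquad
\theta_u^g=\frac s{4\alpha^2\mtv+cs},\\
l_\theta=\frac{2\theta\alpha^2\mtv}{1-\theta c},\qquad
\bar\rho^2(\theta)=\frac12\Big(\rho^2+l_\theta+\sqrt{(\rho^2+l_\theta)^2+4l_\theta}\Big).
\end{gather*}
These quantities play no role in the proofs of the results above. To recover the original statements, we only have to check \eqref{eq:adm}.

\begin{lemma}\label{lem:constants}
The pair $(\theta,\bar\rho^2(\theta))$ is admissible for every $\theta\in(0,\theta_u^g)$.
\end{lemma}

Thus Proposition \ref{prop:risk} with $\tau=\bar\rho^2(\theta)$ gives \cite[Proposition 3]{CG}. For any $\varphi\in(0,1)$, Theorem \ref{thm:evar} with $\theta=\varphi\theta_u^g$ and $\tau=\bar\rho^2(\varphi\theta_u^g)$ gives both cases of \cite[Theorem 3]{CG} and its asymptotic conclusion. There, this $\theta$ and this $\tau$ are called $\theta_\varphi^g$ and $\bar{\bar\rho}^{(\varphi)}_{\vartheta,\psi}$.

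\begin{remark}[Larger range of $\theta$]
Every $\theta\in(0,s/c)$ is admissible with $\tau=\rho^2/(1-\theta c)$. For AGD with $\alpha=1/(2L)$ we have $c=3\alpha/4$ and $4\alpha^2\mtv\ge\alpha\kappa$. In this case $s/c\ge\frac43\kappa\,\theta_u^g$.
\end{remark}

\begin{remark}[More general noise]
As in \cite{CG}, Theorem \ref{thm:mean} needs only $\E[w_{k+1}\mid\F_k]=0$ and $\E[\|w_{k+1}\|^2\mid\F_k]\le d\sigma^2$. Proposition \ref{prop:risk} and Theorem \ref{thm:evar} hold unchanged whenever $\E[e^{\ip u{w_{k+1}}}\mid\F_k]\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^d$. Indeed, as in \cite{HKZ}, write $e^{a\|w\|^2}=\E_\xi[e^{\sqrt{2a}\ip\xi w}]$ for $a>0$ and an independent $\xi\sim\mathcal N(0,I_d)$. Integrating first in $w$ shows that the Gaussian integral \eqref{eq:gauss} below is an upper bound for such noise, and the law of the noise is used nowhere else.
\end{remark}

\section{Conclusion}

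A one-step inequality of the form \eqref{eq:step} for a non-negative Lyapunov function controls its own cross term, provided that it holds for all values of the noise. For GMM, this reduces the risk analysis of \cite{CG} to the scalar recursion \eqref{eq:intro2}. The passage from \eqref{eq:step} to the risk bounds uses nothing else about the algorithm, so it applies to any method with such an inequality.

\appendix
\section{Proofs of Section \ref{sec:main}}\label{app}

\subsection{Proof of Lemma \ref{lem:step}}

Translate so that $x_*=0$ and $f(x_*)=0$. Write $x=x_k$, $b=\beta(x_k-x_{k-1})$, $g=\nabla f(y_k)$, $w=w_{k+1}$ and $G=g+w$. Then $y_k=x+\psi b$ and $x_{k+1}=x+b-\alpha G$. By \eqref{eq:class}, for every $u\in\R^d$,
\[
f(x_{k+1})\le f(u)+\ip g{x_{k+1}-u}+\frac L2\|x_{k+1}-y_k\|^2-\frac\mu2\|y_k-u\|^2.
\]
Average the cases $u=x$ and $u=0$ with weights $\rho^2$ and $s$, and add the quadratic part of $\V(z_{k+1})$. This gives
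\begin{equation}\label{eq:expand}
\begin{split}
2\alpha\big(\V(z_{k+1})-\rho^2f(x)\big)\le{}&2\alpha\ip g{sx+b-\alpha G}+\alpha L\|(1-\psi)b-\alpha G\|^2+\vartheta\|qx+b-\alpha G\|^2\\
&-\alpha\mu\big(\rho^2\psi^2\|b\|^2+s\|x+\psi b\|^2\big).
\end{split}
\end{equation}
The right-hand side is a polynomial in $w$ with quadratic part $2\alpha c\|w\|^2$. Define $m_k$ by writing its linear part as $2\alpha\ip{m_k}w$. It remains to bound its value at $w=0$, where $G=g$.

The terms that contain $g$ add up to
\[
2\alpha\big\langle g,\ (s-\vartheta q)x+\big(1-\vartheta-\alpha L(1-\psi)\big)b\big\rangle-\alpha^2(2-\vartheta-\alpha L)\|g\|^2\le0,
\]
by $s=\vartheta q$, \eqref{eq:p1} and \eqref{eq:p2}. Since $\vartheta q^2=\alpha\mu$, the other terms add up to
\[
\rho^2\vartheta q^2\|x\|^2+2\vartheta qh\ip xb+D\|b\|^2\le\rho^2\vartheta\Big\|qx+\frac h{\rho^2}\,b\Big\|^2,
\]
where the inequality is \eqref{eq:p3}. By the definition of $\beta$, the vector in the last norm is $x_k-(1-q)x_{k-1}$. The last expression therefore equals $2\alpha\rho^2(\V(z_k)-f(x))$, and \eqref{eq:step} follows.

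Finally, take $w=-m_k/(2c)$ in \eqref{eq:step}. Since $\V\ge0$, we get $0\le\rho^2\V(z_k)-\|m_k\|^2/(4c)$, which is \eqref{eq:m}.\qed

\subsection{Proof of Theorem \ref{thm:mean}}

If $\E[\V(z_k)]<\infty$, then $\ip{m_k}{w_{k+1}}$ is integrable by \eqref{eq:m}, and it has mean zero. Hence \eqref{eq:step} gives $\E[\V(z_{k+1})]\le\rho^2\E[\V(z_k)]+cd\sigma^2$. By induction,
\[
\E[S_k]\le\E[\V(z_k)]\le\rho^{2k}\V(z_0)+\frac cs\,d\sigma^2,
\]
and $c/s$ is the stated constant.\qed

\subsection{Proof of Proposition \ref{prop:risk}}

Put $t=\theta/(2\sigma^2)$. Since $\theta c<1$, completing the square shows that, for $w\sim\mathcal N(0,\sigma^2I_d)$ and $m\in\R^d$,
\begin{equation}\label{eq:gauss}
\E\big[e^{t(\ip mw+c\|w\|^2)}\big]=(1-\theta c)^{-d/2}\exp\Big(\frac{t\theta\|m\|^2}{4(1-\theta c)}\Big).
\end{equation}
By \eqref{eq:m} and \eqref{eq:adm},
\[
\rho^2\V(z_k)+\frac{\theta\|m_k\|^2}{4(1-\theta c)}\le\frac{\rho^2\V(z_k)}{1-\theta c}\le\tau\V(z_k).
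\]
We exponentiate \eqref{eq:step}, apply \eqref{eq:gauss} conditionally on $\F_k$, and then use Jensen's inequality for the concave function $u\mapsto u^\tau$:
\[
\E\big[e^{t\V(z_{k+1})}\big]\le(1-\theta c)^{-d/2}\,\E\big[e^{t\tau\V(z_k)}\big]\le(1-\theta c)^{-d/2}\Big(\E\big[e^{t\V(z_k)}\big]\Big)^\tau.
\]
Let $R_k=t^{-1}\log\E[e^{t\V(z_k)}]$. Taking logarithms and using $-\log(1-\theta c)\le\theta c/(1-\theta c)$, we obtain
\[
R_{k+1}\le\tau R_k+\frac{cd\sigma^2}{1-\theta c},\qquad R_0=\V(z_0).
\]
Now \eqref{eq:riskbound} follows from $\mr_{k,\sigma^2}(\theta)\le R_k$ and $\sum_{j=0}^{k-1}\tau^j<1/(1-\tau)$.\qed

\subsection{Proof of Theorem \ref{thm:evar}}

Put $A=\sqrt{d/(1-\tau)}$ and $B=\sqrt{2\log(1/\zeta)}$. For $0<p\le\theta c$ the pair $(p/c,\tau)$ is admissible, so \eqref{eq:risk} and Proposition \ref{prop:risk} give
\[
\evar_{1-\zeta}[S_k]\le c\sigma^2\Big(\frac{A^2}{1-p}+\frac{B^2}p\Big)+\tau^k\V(z_0).
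\]
The condition of the first case says that $B/A\le\theta c/(1-\theta c)$, that is, $B/(A+B)\le\theta c$. We may then take $p=B/(A+B)$, for which the bracket equals $(A+B)^2$. In the second case take $p=\theta c$.\qed

\subsection{Proof of Lemma \ref{lem:constants}}

We first show that $\vartheta\ge\frac12$. Only $(\vartheta,\psi)\in\cS_-$ needs attention. There the two lower bounds on $\vartheta$ say that $\psi\le1/(2-\vartheta)$ and $\alpha\mu\le\vartheta$, and the latter gives $s\le\vartheta$. Put $\eta=1-\psi(1-\vartheta)$, so that $\eta\ge\psi$. By \eqref{eq:p1}, $D=\eta-\alpha\mu\psi^2\ge h\eta$. Hence \eqref{eq:p3} gives $\rho^2\eta\le\vartheta h$, that is,
\[
(1-s)\big(1-\psi(1-\vartheta)\big)\le\vartheta-s^2\psi.
\]
With the numbers $s$ and $\vartheta$ held fixed, this inequality is affine in $\psi$. It therefore holds at one of the endpoints of $[0,1/(2-\vartheta)]$. At the left endpoint it reads $1\le\vartheta+s$, and at the right endpoint it reads $(1-\vartheta)^2\le s(1-s)$. Since $s\le\vartheta$ and $s(1-s)\le\frac14$, either one gives $\vartheta\ge\frac12$.

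Keeping only the last term of $\mtv$, and using $c\le\alpha$ from \eqref{eq:p2}, we deduce that
\[
4\alpha^2\mtv\ge2\alpha\vartheta\rho^2\ge c\rho^2.
\]
Now let $0<\theta<\theta_u^g$, so that $\theta c<1$ and $0<2l_\theta<s$. The number $\tau=\bar\rho^2(\theta)$ is the positive root of $u^2-(\rho^2+l_\theta)u-l_\theta$. This polynomial is negative at $0$ and equals $s-2l_\theta>0$ at $1$, so $\tau\in(0,1)$. Consequently,
\[
\tau=\rho^2+l_\theta+\frac{l_\theta}\tau\ge\rho^2+2l_\theta\ge\rho^2+\frac{\theta c\rho^2}{1-\theta c}=\frac{\rho^2}{1-\theta c},
\]
which is \eqref{eq:adm}.\qed

\end{document}
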